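# Gradient Pruning of Random Directions in Pattern Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the gradient is known, a generalized pattern search may choose a positive spanning subset of its direction set and discard the ascent directions before polling. We determine how many directions must remain when the set consists of $m$ independent Gaussian vectors in $\mathbb{R}^n$, with $n\to\infty$ and $m/n\to\infty$. With probability tending to one, and up to a factor $1+o(1)$ and rounding upward, the answer is $\frac{2\pi^2}{9}\frac{n^3}{m^2\log(m/n)}$ for a gradient fixed in advance, and $\frac{\pi}{2}\frac{n^3}{m^2}\frac{\log(m/n)}{\log\log(m/n)}$ for the worst gradient. In particular, the property that every nonzero gradient reduces an unconstrained poll to one function evaluation has a sharp threshold at $m=\frac{\sqrt\pi}{2}n^{3/2}\sqrt{\log n/\log\log n}$.

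**Key words:** Pattern search algorithm, positive spanning set, derivative information, random directions, sharp threshold.

## 1 Introduction

This paper concerns the cost of polling when a Generalized Pattern Search (GPS) algorithm is applied to
$$\min_{x\in\mathbb{R}^n} f(x)$$
and $\nabla f$ is available. The algorithm fixes a finite set of directions $D$, and each POLL step uses a positive spanning subset of $D$. Abramson, Audet and Dennis [1] showed that the ascent directions in this subset can be *pruned* without losing the first-order convergence results. For $v=-\nabla f(x_k)\neq0$, they denote by $\rho(D,v)$ the least number of directions that remain, over all choices of the subset. The worst case is $\rho(D)=\max_{v\ne0}\rho(D,v)$.

Two extremes are treated in [1]. A positive basis has $\rho(D)\ge(n+1)/2$, while the highly structured set $\{-1,0,1\}^n$ has $\rho(D)=1$. The lesson drawn there is that richer sets prune better. We ask how much richness achieves without structure: *what are $\rho(D,v)$ and $\rho(D)$ when $D$ consists of $m$ random directions?*

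Let the directions be independent standard Gaussian vectors. Since their lengths do not affect $\rho$, uniform directions on the sphere give the same answer. Define
$$r_0=\frac{2\pi^2}{9}\,\frac{n^3}{m^2\log(m/n)},\qquad r_*=\frac{\pi}{2}\,\frac{n^3}{m^2}\,\frac{\log(m/n)}{\log\log(m/n)}.$$
We prove that if $n\to\infty$ and $m/n\to\infty$, then for each $\epsilon\in(0,1)$ and each $v\neq0$ chosen independently of $D$, with probability tending to one,
$$(1-\epsilon)r_0<\rho(D,v)\le\lceil(1+\epsilon)r_0\rceil, \tag{1}$$
$$(1-\epsilon)r_*<\rho(D)\le\lceil(1+\epsilon)r_*\rceil. \tag{2}$$
Thus, as long as the pruned poll is large, doubling the number of directions divides its size by about four. The distinction between (1) and (2) matters because the iterates of GPS depend on $D$. Only (2) covers every iteration of a run.

We know of no earlier estimate of $\rho$ for random sets, but several related quantities have been studied. Wendel's formula [16] shows that about $2n$ random directions are needed to span positively. Forstater and Strohmer [10] estimate the cosine measure of Gaussian sets. Gratton, Royer, Vicente and Zhang [12] poll fresh random directions at each iteration, and dispense with both the mesh and positive spanning.

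The closest results are geometric. The ascent directions generate a random cone in a half-space, a model studied by Bárány, Hug, Reitzner and Schneider [5]. Kabluchko [13] proved that the related Poisson zero cell in dimension $n$ has asymptotically $\sqrt{2\pi/3}\,n^{3/2}$ facets on average, so the exponent $3/2$ already occurs there. Lybrand, Ma and Saab [14] bound the radii of all cells of a Gaussian spherical tessellation by $O(n\log n\log m/m)$. These results do not determine how many directions must be added to the cone to fill the space. There is also a link with McMullen's problem on projective images in convex position. The configurations of Ramírez Alfonsín [15], together with their negatives, give sets of $O(n)$ directions with $\rho(D,v)=1$ whenever $v$ is orthogonal to none of them. By (1), random sets need polynomially more.

Section 2 collects definitions and tools. Sections 3 and 4 prove (1) and (2), and each gives a rule for choosing the poll set. Section 5 derives the thresholds for a single evaluation and applies the results to GPS. Section 6 discusses what remains open.

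**Notation.** We view $D=\{d_1,\dots,d_m\}$ as an $n\times m$ matrix, and $D_S$ is the submatrix with columns indexed by $S$. Norms are Euclidean or spectral, logarithms are natural, and $t_+=\max(t,0)$. The letter $\xi$ denotes a standard normal variable, $\phi$ its density, and $g$ a standard Gaussian vector independent of $D$. The *Gaussian width* of a compact set $S$ is $\omega(S)=\mathbb{E}\max_{z\in S}g^Tz$. We set
$$\alpha=m/n,\qquad L=\log\alpha,\qquad \ell=\log L.$$
Limits are taken as $n\to\infty$, inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one.

## 2 Positive spanning sets and Gaussian matrices

We use the following equivalent form of Definition 4.1 of [1].

**Definition 2.1** *For a unit vector $v$, the* heights *are $h_i=d_i^Tv$, and the* ascent set *is $A(v)=\{i:h_i<0\}$. A set of indices $R$ disjoint from $A(v)$* completes *$v$ if $D_{A(v)\cup R}$ positively spans $\mathbb{R}^n$. The least size of such a set is $\rho(D,v)$, which is $\infty$ if there is none.*

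Clearly $\rho(D,v)\ge1$, and adding directions to $D$ cannot increase $\rho(D,v)$.

**Lemma 2.2** *Suppose that $m>n$ and that any $n$ columns of $D$ are linearly independent. For a set of indices $S$, the following are equivalent:*

*(a) $D_S$ positively spans $\mathbb{R}^n$;*

*(b) no $w\ne0$ satisfies $d_i^Tw\le0$ for all $i\in S$;*

*(c) $Dz=0$ for some nonzero $z\ge0$ supported in $S$.*

**Proof.** The equivalence of (a) and (b) is due to Davis [9]. Given (a), writing one vector $-d_i$, $i\in S$, as a nonnegative combination gives (c). Given (c), the support of $z$ has more than $n$ elements. A vector $w$ satisfying the inequalities in (b) is orthogonal to all the corresponding columns, so it is zero. ∎

Sections 3 and 4 use the following assumptions.

**A1:** The columns of $D$ are independent standard Gaussian vectors in $\mathbb{R}^n$.

**A2:** $m/n\to\infty$ and $m\le n^{5/3}$.

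Under A1, Lemma 2.2 applies almost surely. The upper limit in A2 will be removed from (1) and (2) in Section 5.

We rely on three known results. Part (i) below is in [8, Theorem II.13]. Part (ii) is Gordon's escape theorem [11], in the form used in [7]. Part (iii) is a case of [3, Theorem I].

**Theorem 2.3** *Let $G$ be a $p\times q$ matrix with independent standard normal entries, and let $t>0$.*

*(i) $\mathbb{P}(\|G\|>\sqrt p+\sqrt q+t)\le e^{-t^2/2}$.*

*(ii) If $S$ is a closed subset of the unit sphere of $\mathbb{R}^q$ with $\omega(S)\le\sqrt{p-1}-t$, then $\mathbb{P}(S\cap\ker G\neq\emptyset)\le e^{-t^2/2}$.*

*(iii) Let $K\subset\mathbb{R}^q$ be a closed convex cone with projection $\Pi_K$, and let $\eta\in(0,1)$. If $\mathbb{E}\|\Pi_Kg\|^2\ge p+\sqrt{8q\log(4/\eta)}$, then $\mathbb{P}(K\cap\ker G\ne\{0\})\ge1-\eta$.*

We also need an elementary estimate. For a standard Gaussian vector $g\in\mathbb{R}^m$ and $1\le r\le m$,
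$$\max_{|R|\le r}\sum_{i\in R}g_i^2\le2r\log(m/r)+U,\qquad\text{where } U\geq 0 \text{ and }\mathbb{E}U\le2r. \tag{3}$$
To see this, take $U=\sum_i(g_i^2-2\log(m/r))_+$ and integrate the bound $\mathbb{P}(\xi^2>y)\le e^{-y/2}$.

## 3 Pruning with a fixed gradient

Fix a unit vector $v$, and write $A=A(v)$. In an orthonormal basis of $v^\perp$, the components of the directions form an $(n-1)\times m$ standard Gaussian matrix $G$. It is independent of the vector of heights $h$, and
$$Dz=0\iff h^Tz=0\ \text{ and }\ Gz=0. \tag{4}$$

Our first lemma identifies heights for which good pruning is unlikely. It will give the lower bounds in both (1) and (2). Its proof bounds a width with a Lagrange multiplier, as is customary in compressed sensing [3, 7]. For $t\ge0$, put
$$\psi(t)=\mathbb{E}(\xi-t)_+^2=\int_0^\infty y^2\phi(y+t)\,dy\le e^{-t^2/2}.$$
Let $H_r^2$ be the sum of the $r$ largest of the numbers $(h_i)_+^2$.

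**Lemma 3.1** *Assume A1–A2. Fix $\eta\in(0,1)$ and let $1\le r\le n/L^2$. Then $\mathbb{P}(\rho(D,v)\le r\mid h)\le e^{-\eta^2n/32}$ for every $h$ that satisfies, for some $\lambda>0$,*
$$\sum_{i\in A}\psi(\lambda|h_i|)+\lambda^2H_r^2\le(1-\eta)n. \tag{5}$$

**Proof.** Let $S$ be the set of unit vectors $z\ge0$ with $h^Tz=0$ and at most $r$ nonzero coordinates outside $A$. By Lemma 2.2 and (4), $\rho(D,v)\le r$ implies that $S$ meets $\ker G$. We may therefore assume that $S$ is nonempty.

If $z\in S$ has support $R$ outside $A$, then adding $\lambda h^Tz=0$ gives
$$g^Tz=\sum_{i\in A}z_i(g_i-\lambda|h_i|)+\sum_{i\in R}z_i\lambda h_i+\sum_{i\in R}z_ig_i.$$
By the Cauchy–Schwarz inequality,
$$g^Tz\le\Big(\sum_{i\in A}(g_i-\lambda|h_i|)_+^2+\lambda^2H_r^2\Big)^{1/2}+\Big(\sum_{i\in R}g_i^2\Big)^{1/2}.$$
Jensen's inequality, (3) and (5) yield $\omega(S)\le\sqrt{(1-\eta)n}+\sqrt{2r\log(em/r)}$. Since $r\le n/L^2$, we have $r\log(em/r)=O(n/L)$. Hence $\omega(S)\le\sqrt{n-2}-\eta\sqrt n/4$, and Theorem 2.3(ii) applies. ∎

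**Lemma 3.2** *Assume A1–A2, and set $\lambda=\alpha/(2\pi)$. Let*
$$X=\sum_{i\in A}(g_i-\lambda|h_i|)_+^2,\qquad Y=\sum_{i\in A}\lambda|h_i|\,(g_i-\lambda|h_i|)_+.$$
*Then $X/n\to2/3$ and $Y/n\to1/3$ in mean square.*

**Proof.** For a fixed measurable function $F\ge0$,
$$\frac1n\,\mathbb{E}\sum_{i\in A}F(\lambda|h_i|,g_i)=2\pi\int_0^\infty\phi(t/\lambda)\,\mathbb{E}F(t,\xi)\,dt\ \longrightarrow\ \sqrt{2\pi}\int_0^\infty\mathbb{E}F(t,\xi)\,dt.$$
For $F=(\xi-t)_+^2$ and $F=t(\xi-t)_+$, the last integral equals $\mathbb{E}\xi_+^3/3$ and $\mathbb{E}\xi_+^3/6$, respectively. As $\mathbb{E}\xi_+^3=2/\sqrt{2\pi}$, the means converge as claimed. The integral is also finite for the squares of these two functions. Since $X$ and $Y$ are sums of $m$ independent terms, their variances are $O(n)$. ∎

**Theorem 3.3** *Assume A1–A2, and fix $\epsilon\in(0,1)$. For a unit vector $v$ independent of $D$, (1) holds w.h.p. Moreover, w.h.p. the indices of the $\lceil(1+\epsilon)r_0\rceil$ largest heights complete $v$.*

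**Proof.** Take $\lambda=\alpha/(2\pi)$. Since $\log(m/r_0)=(3+o(1))L$, for each fixed $c>0$ we have
$$2\lambda^2\,cr_0\log\frac{m}{cr_0}=\Big(\frac c3+o(1)\Big)n. \tag{6}$$
We will also use the fact that $x\log(m/x)$ increases on $(0,m/e]$.

*Lower bound.* Let $r=\lfloor(1-\epsilon)r_0\rfloor$. There is nothing to prove if $r=0$. Otherwise, (3) applied to $h$ and Markov's inequality give $H_r^2\le(2+o(1))r\log(m/r)$ w.h.p. By (6), $\lambda^2H_r^2\le(1-\epsilon+o(1))n/3$. The sum in (5) is $\mathbb{E}[X\mid h]$, which is $(2/3+o(1))n$ w.h.p. by Lemma 3.2. Thus (5) holds w.h.p. with $\eta=\epsilon/4$, and Lemma 3.1 gives $\rho(D,v)\ge r+1$ w.h.p.

*Upper bound.* Let $r=\lceil(1+\epsilon)r_0\rceil$, and let $R$ index the $r$ largest heights. For fixed $\theta\in(0,1)$, the number of heights above $\sqrt{2\theta\log(m/r)}$ is binomial with mean $r(m/r)^{1-\theta-o(1)}$, so it exceeds $r$ w.h.p. Hence, w.h.p., $R$ is disjoint from $A$ and $H_r^2\ge(2-o(1))r\log(m/r)$. By (6),
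$$\lambda^2H_r^2\ge(1+\epsilon-o(1))\,n/3. \tag{7}$$

Condition on $h$, and let $K$ be the cone of vectors $z\ge0$ that are supported in $A\cup R$ and satisfy $h^Tz=0$. Define such a vector by
$$z_i=(g_i-\lambda|h_i|)_+\quad(i\in A),\qquad z_i=\frac{Yh_i}{\lambda H_r^2}\quad(i\in R).$$
Its two parts contribute $-Y/\lambda$ and $Y/\lambda$ to $h^Tz$, so indeed $z\in K$. Furthermore,
$$\sum_{i\in A}g_iz_i=X+Y,\qquad\|z\|^2=X+\frac{Y^2}{\lambda^2H_r^2}.$$
The sum $\sum_{i\in R}g_iz_i$ has conditional mean zero, because $Y$ does not involve the $g_i$ with $i\in R$. Now $\|\Pi_Kg\|^2=\|g\|^2-\operatorname{dist}(g,K)^2\ge2g^Tz-\|z\|^2$. Lemma 3.2 and (7) therefore give, w.h.p.,
$$\mathbb{E}\big[\|\Pi_Kg\|^2\mid h\big]\ge\mathbb{E}\Big[X+2Y-\frac{Y^2}{\lambda^2H_r^2}\,\Big|\,h\Big]\ge\Big(\frac43-\frac1{3(1+\epsilon)}-o(1)\Big)n.$$
The limiting coefficient exceeds one, and $\sqrt m=o(n)$ by A2. By Theorem 2.3(iii), $K\cap\ker G\ne\{0\}$ w.h.p. Then $R$ completes $v$, by (4) and Lemma 2.2. ∎

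## 4 Pruning with an arbitrary gradient

By Fubini's theorem, w.h.p. (1) holds for all but a vanishing fraction of the unit vectors $v$. We now show that some of the exceptions are much worse, and then that none is worse than (2) allows. Throughout this section, A1–A2 hold and $\epsilon\in(0,1/4)$ is fixed.

### 4.1 Gradients that prune badly

Condition (5) suggests looking for a vector $v$ with no slightly negative height and no large positive height. We find one by a second moment argument of the kind used for perceptrons [4], and study it by planting, as in [2]. Set
$$\kappa=(1-\epsilon)\sqrt{2\pi}\,L/\alpha,\qquad T=\sqrt{2L}.$$
Since $\phi(T)=\phi(0)/\alpha$ and $\phi(0)-\phi(\kappa)=o(1/\alpha)$, there is a $T'>T$ with $\phi(T')=\phi(T)-\phi(0)+\phi(\kappa)$. Let
$$I=(-\infty,-T')\cup(-\kappa,0)\cup(T,\infty),\qquad p=\mathbb{P}(\xi\in I).$$
The first interval is included only to make $\int_Ix\phi(x)\,dx=0$. We have $\mathbb{P}(|\xi|>T)\le2\phi(T)/T=o(1/\alpha)$, and so
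$$mp\le(1-\epsilon+o(1))\,nL. \tag{8}$$
Call a unit vector *resistant* if none of its heights lies in $I$. Let $Z$ be the normalized surface measure of the set of resistant vectors.

**Lemma 4.1** *$Z/\mathbb{E}Z\to1$ in probability.*

**Proof.** Let $\chi(c)$ be the covariance of $1_I(\xi)$ and $1_I(\xi')$, where $\xi,\xi'$ are jointly standard normal with correlation $c$. By Mehler's formula, $\chi(c)=\sum_{j\ge1}a_j^2c^j$, where the $a_j$ are the normalized Hermite coefficients of $1_I$. Our choice of $T'$ gives $a_1=0$.

Now let $c$ be the inner product of two independent uniform unit vectors. Since $\mathbb{E}Z=(1-p)^m$, Fubini's theorem gives
$$\frac{\mathbb{E}Z^2}{(\mathbb{E}Z)^2}=\mathbb{E}\Big(1+\frac{\chi(c)}{(1-p)^2}\Big)^m\le\mathbb{E}\exp\Big(\frac{m\chi(|c|)}{(1-p)^2}\Big). \tag{9}$$
Put $s=L^3/\alpha$ and $c_0=\sqrt{1-s^2}$. We split the last expectation in two.

*Case 1: $|c|\le c_0$.* At correlation $c_0$, the joint density of $(\xi,\xi')$ is at most $1/(2\pi s)$. Hence
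$$\chi(c_0)\le2\,\mathbb{P}(|\xi|>T)+\frac{\kappa^2}{2\pi s}=o(1/\alpha).$$
Because $a_1=0$, we have $\chi(|c|)\le\chi(c_0)c^2/c_0^2$. The exponent in (9) is thus at most $\beta nc^2$, with $\beta=o(1)$. The even moments of $c$ are
$$\mathbb{E}c^{2j}=\frac{\mathbb{E}\xi^{2j}}{n(n+2)\cdots(n+2j-2)}\le\frac{\mathbb{E}\xi^{2j}}{n^j}.$$
So this case contributes at most $\mathbb{E}e^{\beta\xi^2}=1+o(1)$.

*Case 2: $|c|>c_0$.* Here $\chi(|c|)\le\chi(1)=p(1-p)$, so by (8) the exponent is at most $(1-\epsilon+o(1))nL$. The variable $1-c^2$ has the beta distribution with parameters $(n-1)/2$ and $1/2$, whose distribution function at $x$ is at most $x^{(n-1)/2}$. This case therefore has probability at most $s^{n-1}=e^{-(1-o(1))nL}$, and it contributes $o(1)$.

Thus the ratio in (9) tends to one, and Chebyshev's inequality finishes the proof. ∎

**Proposition 4.2** *W.h.p., $\rho(D)>(1-\epsilon)^3r_*$.*

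**Proof.** Let $r=\lfloor(1-\epsilon)^3r_*\rfloor$. We may assume that $r\ge1$, and we have $r\le n/L^2$. Set $\lambda=\sqrt{2\ell}/\kappa$.

Fix $v$ and condition on its being resistant. This changes the law of $h$ but not that of $G$. No height exceeds $T$, so
$$\lambda^2H_r^2\le\lambda^2T^2r=\frac{nr}{(1-\epsilon)^2r_*}\le(1-\epsilon)n.$$
Every negative height is at most $-\kappa$. The conditional mean of the sum in (5) is therefore at most
$$\frac{m}{1-p}\int_\kappa^\infty e^{-\lambda^2t^2/2}\,dt\le\frac{m\,e^{-\ell}}{(1-p)\lambda^2\kappa}=\frac{m\kappa}{2(1-p)\ell L}=O(n/\ell).$$
By Markov's inequality, (5) holds with $\eta=\epsilon/2$ with conditional probability $1-o(1)$. Lemma 3.1 then gives
$$\mathbb{P}\big(\rho(D,v)\le r\mid v\text{ is resistant}\big)=o(1),$$
and this probability does not depend on $v$.

Let $Z'$ be the measure of the set of resistant vectors with $\rho(D,v)\le r$. Integrating over $v$ gives $\mathbb{E}Z'=o(\mathbb{E}Z)$. By Markov's inequality and Lemma 4.1, $Z'<\frac12\mathbb{E}Z<Z$ w.h.p. So some resistant vector has $\rho(D,v)\ge r+1$. ∎

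### 4.2 Estimates that hold for all gradients

For the upper bound, set
$$k=\lfloor L/\ell^2\rfloor,\qquad B=4\pi L/\alpha,\qquad\tau=(1-\epsilon)\sqrt{2L}.$$
For a unit vector $v$, define
$$C(v)=\{u\in v^\perp:\ d_i^T(v+u)\le0\ \text{ for all }i\in A(v)\}.$$
This convex set contains the origin. Its points will serve as certificates that a proposed set fails to complete $v$.

**Lemma 4.3** *W.h.p., both of the following hold.*

*(i) $\|D_S\|\le(1+\epsilon)\sqrt n$ whenever $|S|\le\lceil n/L^2\rceil$.*

*(ii) For every $y\in\mathbb{R}^n$, fewer than $n/L^2$ indices satisfy $|d_i^Ty|>2L\|y\|$.*

**Proof.** There are $e^{O(n/L)}$ sets of size $\lceil n/L^2\rceil$. Theorem 2.3(i) with $t=\epsilon\sqrt n/2$ and a union bound give (i). If (ii) failed, one of these sets would satisfy $\|D_S^Ty\|^2>4n\|y\|^2$, contrary to (i). ∎

The next lemma uses a net argument, as do the radius bounds in [14]. Here we control $k$ points of $C(v)$ simultaneously. The number $k$ is small enough that listing these points costs much less than listing $v$, yet large enough that $\log k\sim\ell$.

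**Lemma 4.4** *W.h.p., the following hold for every unit vector $v$.*

*(i) At least $n/2$ heights exceed $\tau$.*

*(ii) Any $u_1,\dots,u_k\in C(v)$ of norm at most $B$ satisfy*
$$\omega(\{0,u_1,\dots,u_k\})<(1+\epsilon)\sqrt{2\pi}\,L/\alpha. \tag{10}$$

*(iii) Every $u\in C(v)$ has $\|u\|<B$. Every $w\ne0$ with $d_i^Tw\le0$ for all $i\in A(v)$ is a positive multiple of $v+u$ for some $u\in C(v)$.*

**Proof.** Let $\delta=1/(6\alpha L)$. Take a $\delta$-net of the unit sphere with at most $(3/\delta)^n$ points. For each of its points $v'$, take a $\delta$-net of the ball of radius $B$ in $v'^\perp$ with at most $(3B/\delta)^n$ points. The number of tuples $(v',u_1',\dots,u_k')$ of net points is at most
$$(18\alpha L)^n(72\pi L^2)^{nk}=e^{(1+o(1))nL}.$$
With each tuple, associate the sets
$$W_1=\{x:x^Tv'>\tau+1/\alpha\},$$
$$W_2=\{x:x^Tv'<-1/\alpha,\ \max_jx^T(v'+u_j')>1/\alpha\}.$$
Call a set *large* if its Gaussian measure is at least $(1+\epsilon/2)L/\alpha$. Put $\mu=(1+\epsilon/2)nL$. By the Chernoff bound, a given large set contains fewer than $n$ of the directions with probability at most
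$$e^{-\mu}(e\mu/n)^n=e^{-(1+\epsilon/2-o(1))nL}.$$
So, w.h.p., each of the sets $W_1,W_2$ that is large contains at least $n$ directions. We assume this event and that of Lemma 4.3. Given $v$, choose a net point $v'$ within $\delta$ of it.

(i) The set $W_1$ has measure $\alpha^{-(1-\epsilon)^2+o(1)}$, so it is large. All but fewer than $n/L^2$ of the directions in it satisfy $|d_i^T(v-v')|\le2L\delta<1/\alpha$, and these have height greater than $\tau$.

(ii) Suppose that (10) fails. Projecting $u_j$ onto $v'^\perp$ moves it by $|u_j^T(v'-v)|\le B\delta\le\delta$. Hence there are net points $u'_j$ with $\|u_j-u_j'\|\le2\delta$. Let $M=\max(0,g^Tu_1',\dots,g^Tu_k')$. Then
$$\mathbb{E}M\ge(1+\epsilon)\sqrt{2\pi}\,L/\alpha-2k\delta,\qquad\mathbb{E}M^3\le kB^3=o(1/\alpha).$$
The variable $M$ is independent of $g^Tv'$, and $g\in W_2$ exactly when $1/\alpha-M<g^Tv'<-1/\alpha$. Since $\phi(0)(1-t^2/2)\le\phi(t)\le\phi(0)$,
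$$\mathbb{P}(g\in W_2)\ge\phi(0)\Big(\mathbb{E}M-\frac{\mathbb{E}M^3}{6}-\frac2\alpha\Big)\ge\frac{(1+\epsilon)L-O(1)}{\alpha}.$$
Thus $W_2$ is large.

Apply Lemma 4.3(ii) to $v-v'$ and to each $u_j-u_j'$. As $(k+1)n/L^2<n$, some $d_i\in W_2$ satisfies
$$|d_i^T(v-v')|\le\frac1{3\alpha},\qquad|d_i^T(u_j-u_j')|\le\frac2{3\alpha}\quad\text{for all }j.$$
Then $d_i^Tv<0<d_i^T(v+u_j)$ for some $j$, which contradicts $u_j\in C(v)$.

(iii) If $C(v)$ contained a point of norm at least $B$, it would contain a point $u$ of norm exactly $B$. But $\omega(\{0,u\})=B/\sqrt{2\pi}=2\sqrt{2\pi}\,L/\alpha$, contrary to (ii).

Now let $w$ be as stated. It suffices to show that $w^Tv>0$. Otherwise, all positive multiples of $w-(w^Tv)v$ lie in the bounded set $C(v)$, so $w$ is a negative multiple of $v$. This is impossible, since $A(v)\ne\emptyset$ by (i) applied to $-v$. ∎

### 4.3 A pruning operation for all gradients

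The following procedure tries sets of $r$ directions of large height. Each failure produces a certificate, and the next set is chosen nearly orthogonal to all earlier certificates.

> **Pruning Operation for Random Directions**
>
> Given a unit vector $v$ and an integer $r$, do the following for $j=1,\dots,k$.
>
> - Let $P_j$ be the orthogonal projection onto the span of $u_1,\dots,u_{j-1}$, with $P_1=0$.
> - Choose a set $R_j$ of $r$ indices that satisfy $h_i>\tau$ and $\|P_jd_i\|\le2L^{3/2}$.
> - Seek $u_j\in C(v)$ with $d_i^T(v+u_j)\le0$ for all $i\in R_j$. If there is none, stop and return $R_j$.

The operation solves at most $\log(m/n)$ linear feasibility problems, and it never evaluates $f$.

**Proposition 4.5** *Let $\theta=(1+\epsilon)^3/(1-\epsilon)^2$ and $r=\lceil\theta^2r_*\rceil$. W.h.p., for every unit vector $v$, the operation is well defined and returns a set that completes $v$.*

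**Proof.** Assume the conclusions of Lemmas 4.3 and 4.4, and note that $r\le\lceil n/L^2\rceil$. Apply Lemma 4.3(ii) to an orthonormal basis of the range of $P_j$. All but at most $kn/L^2\le n/L$ indices then satisfy $\|P_jd_i\|\le2L\sqrt k\le2L^{3/2}$. By Lemma 4.4(i), the set $R_j$ exists. A returned set completes $v$, by Lemma 4.4(iii) and Lemma 2.2.

Suppose that no set is returned, so that $u_1,\dots,u_k$ are all found. Their norms are less than $B$. We will contradict (10).

We first show that each $u_j$ is far from the span of its predecessors. Let $y=\sum_{i\in R_j}d_i$. Lemma 4.3(i) and the choices of $R_j$ and $u_j$ give
$$\|y\|\le(1+\epsilon)\sqrt{rn},\qquad y^Tu_j\le-y^Tv<-r\tau,\qquad|y^TP_ju_j|\le2rL^{3/2}B=o(r).$$
It follows that, for every $j$,
$$\sigma_j:=\|u_j-P_ju_j\|\ \ge\ \sigma:=\frac{\tau-2L^{3/2}B}{1+\epsilon}\sqrt{\frac rn}.$$

Next we bound the width from below. Gram–Schmidt orthogonalization gives independent standard normal variables $\xi_1,\dots,\xi_k$ such that
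$$g^Tu_j=\sigma_j\xi_j+\sum_{i<j}c_{ji}\xi_i,\qquad\sum_{i<j}|c_{ji}|\le\sqrt k\,B.$$
Let $t=(1-\epsilon)\sqrt{2\ell}$, and let $J$ be the first index with $\xi_J>t$, or $\infty$ if there is none. Given $J=j$, we have $\xi_j>t$, and each $\xi_i$ with $i<j$ has mean $-\phi(t)/\mathbb{P}(\xi\le t)$. This mean is at most $2\phi(t)$ in absolute value. Therefore
$$\omega(\{0,u_1,\dots,u_k\})\ge\sum_{j=1}^k\mathbb{E}\big[g^Tu_j\,1_{\{J=j\}}\big]\ge\mathbb{P}(J\le k)\big(\sigma t-2\phi(t)\sqrt k\,B\big).$$

Since $k\,\mathbb{P}(\xi>t)=L^{1-(1-\epsilon)^2-o(1)}\to\infty$, we have $\mathbb{P}(J\le k)\to1$. Since $\epsilon<1/4$, we have $\phi(t)\sqrt k\le L^{1/2-(1-\epsilon)^2}\to0$, so the subtracted term is $o(L/\alpha)$. Finally, the identity $2\sqrt{L\ell\,r_*/n}=\sqrt{2\pi}\,L/\alpha$ gives
$$\sigma t\ge(1-o(1))\frac{(1-\epsilon)^2\theta}{1+\epsilon}\,\sqrt{2\pi}\,\frac L\alpha=(1-o(1))(1+\epsilon)^2\sqrt{2\pi}\,\frac L\alpha.$$
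None of these error terms depends on $v$, and (10) is contradicted. ∎

**Theorem 4.6** *Under A1–A2, (2) holds w.h.p. for every fixed $\epsilon\in(0,1)$.*

**Proof.** Apply Propositions 4.2 and 4.5 with a sufficiently small parameter in place of $\epsilon$. ∎

## 5 Consequences for pattern search

We first remove the upper limit on $m$ and locate the thresholds for pruning to a singleton. Define
$$m_0=\frac{2\pi}{3}\frac{n^{3/2}}{\sqrt{\log n}},\qquad m_*=\frac{\sqrt\pi}{2}\,n^{3/2}\sqrt{\frac{\log n}{\log\log n}}.$$

**Corollary 5.1** *Assume A1. Fix $\epsilon\in(0,1)$, and let $v$ be a unit vector independent of $D$.*

*(i) If $m/n\to\infty$, then (1) and (2) hold w.h.p.*

*(ii) W.h.p., $\rho(D,v)=1$ if $m\ge(1+\epsilon)m_0$, and $\rho(D,v)\ge2$ if $m\le(1-\epsilon)m_0$.*

*(iii) W.h.p., $\rho(D)=1$ if $m\ge(1+\epsilon)m_*$, and $\rho(D)\ge2$ if $m\le(1-\epsilon)m_*$.*

**Proof.** Let $c>0$ be fixed. If $m\sim cm_0$, then A2 holds, $L\sim\frac12\log n$, and $r_0\to c^{-2}$. Likewise, $r_*\to c^{-2}$ if $m\sim cm_*$. Theorems 3.3 and 4.6 with $c=1\pm\epsilon$, together with monotonicity in $m$, give (ii) and (iii).

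For (i), only the range $m>n^{5/3}$ remains. There $r_0$ and $r_*$ tend to zero, and $\rho(D)=1$ w.h.p. by (iii). ∎

A GPS mesh requires integer directions, up to a common nonsingular matrix. Sufficiently fine rounding provides them without changing $\rho(D)$.

**Corollary 5.2** *Assume A1 and $m/n\to\infty$, and fix $\epsilon\in(0,1)$. Let $\bar D$ be obtained by rounding the entries of $QD$ to the nearest integers, where the scalar $Q$ is sufficiently large, depending on $D$. Then $\rho(\bar D)=\rho(D)$ almost surely. Consequently, w.h.p., the algorithm of [1] with directions $\bar D$ can choose its positive spanning subsets so that, on every unconstrained problem, each POLL step with a known nonzero gradient uses at most $\lceil(1+\epsilon)r_*\rceil$ function evaluations.*

**Proof.** The $n\times n$ minors of $D$ are almost surely nonzero, so rounding preserves their signs when $Q$ is large. These signs determine the collection of sign patterns of $D^Tw$, $w\in\mathbb{R}^n$ (see [6, Chapter 3]). By Definition 2.1 and Lemma 2.2(b), that collection determines $\rho(D)$. The last assertion follows from Corollary 5.1(i). ∎

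The poll sets so obtained are positive spanning sets with only ascent directions removed. The unconstrained convergence results of [1] therefore apply under their original hypotheses.

## 6 Discussion

We have determined the leading asymptotics of $\rho(D,v)$ and $\rho(D)$ for Gaussian directions when $m/n\to\infty$. A random set spans positively once it has about $2n$ directions. It prunes to a singleton for a typical gradient at $m_0$ directions, and for every gradient only at $m_*$. The ratio between the two laws is
$$\frac{r_*}{r_0}=\frac{9}{4\pi}\,\frac{\log^2(m/n)}{\log\log(m/n)}.$$
It is accounted for by rare gradients that have neither a nearly orthogonal ascent direction nor an unusually well aligned descent direction.

The results are asymptotic. The error terms in (2) decay very slowly, so its constant should not be read as a prediction for small dimensions. We have also not shown that a run of GPS actually meets the worst gradients.

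Three questions remain. We do not know the asymptotic value of $\rho(D)/n$ when $m/n$ tends to a constant greater than two. We do not know whether keeping the largest heights, which is asymptotically optimal for a fixed gradient under A2, also attains the worst case bound in (2). Finally, with linear constraints the poll set must contain generators of nearby tangent cones, and that case needs a separate analysis.
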